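# Penalized Empirical Likelihood and Infinite Variance Errors in Regression with Many Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Summary

Penalized empirical likelihood sets the coefficients of irrelevant covariates to zero but keeps their estimating equations. We ask what these equations do when the errors have infinite variance. We consider linear regression with centred Gaussian covariates, independent errors of tail index $\alpha<2$, a fixed number of nonzero coefficients and a bounded parameter space. The number of equations $r$ grows like $n^\rho$ with $0<\rho<1$, and the tuning parameter lies in an explicit range, which is nonempty if $\alpha\ge1$ or if $\rho$ is large enough. We show that the global penalized estimator selects the true model, is asymptotically normal, and is more accurate than oracle least squares by a factor $r^{1/\alpha-1/2+o(1)}$. For Cauchy errors it converges at rate $r^{-1/2}$, although oracle least squares is inconsistent. The likelihood ratio statistic converges to a chi-squared variable multiplied by an explicit constant greater than one. Dividing it by the overidentification statistic per degree of freedom restores Wilks' theorem, without knowledge of the tail index.

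*Some key words:* Empirical likelihood; Heavy tails; High dimensional data analysis; Oracle property; Regular variation; Wilks' theorem.

## 1. Introduction

Empirical likelihood provides estimators and tests for parameters defined by estimating equations (Qin & Lawless, 1994; Owen, 2001). For estimating functions $g_1(\theta),\ldots,g_n(\theta)\in\mathbb R^r$ and $\theta\in\mathbb R^p$, the negative log empirical likelihood ratio is
$$
\ell(\theta)=-\log\sup\Big\{\prod_{i=1}^n n\pi_i:\ \pi_i\ge0,\ \sum_{i=1}^n\pi_i=1,\ \sum_{i=1}^n\pi_ig_i(\theta)=0\Big\}
=\sup_\lambda\sum_{i=1}^n\log\{1+\lambda^{\rm T}g_i(\theta)\},\tag{1}
$$
where the logarithm of a nonpositive number is $-\infty$. Tang & Leng (2010) and Leng & Tang (2012) added a sparsity penalty to (1). The latter paper established the oracle property and Wilks' theorem for general equations when $r\asymp p=o(n^{1/5})$.

Leng & Tang (2012) pointed out that the equations belonging to the zero components remain in (1) after selection, where they act as overidentifying restrictions. In their Example 2 the penalized estimator even outperforms the oracle that discards these equations. The gain there comes from correlation between the equations. In linear regression with independent errors, their variance formula gives no such gain, and the equations of the irrelevant covariates appear to be useless.

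In regression, however, every one of these equations is multiplied by the same residual. A large residual disturbs all of them at once, and the other observations cannot cheaply compensate in so many directions. This suggests a question. Do the useless equations protect the estimator against heavy-tailed errors?

The available theory does not address this. Results in growing dimension assume more than two finite moments (Hjort et al., 2009; Chen et al., 2009; Leng & Tang, 2012; Chang et al., 2015, 2018), and the recent extension by Shen & Xu (2026) to nearly $n^{2/3}$ equations assumes sub-Gaussian tails. Outside the normal domain of attraction, even a studentized mean fails to be asymptotically standard normal (Logan et al., 1973; Giné et al., 1997). Empirical likelihood has therefore been adapted to heavy tails by modelling the tail (Peng, 2004) or by trimming the equations (Hill & Prokhorov, 2016).

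We study the unmodified method in the model
$$
Y_i=X_i^{\rm T}\theta_0+\varepsilon_i,\qquad g_i(\theta)=U_i(Y_i-X_i^{\rm T}\theta)\quad(i=1,\ldots,n).\tag{2}
$$
Here $U_i\in\mathbb R^r$ is centred Gaussian and independent of $\varepsilon_i$, and its first $p$ components are $X_i$. When $r=p$, (2) gives the least squares equations. Let $\alpha$ be the tail index of the errors. Under the growth, sparsity and tuning conditions of §§2 and 3, our contributions are as follows.

1. The empirical likelihood weights truncate the errors automatically. The global penalized estimator is selection consistent and asymptotically normal, with an explicit variance. For $\alpha<2$ it improves on oracle least squares by a power of $r$.
2. For $\alpha<2$ the usual Wilks limit fails. The ratio statistic for $q$ restrictions converges to $c_\alpha\chi^2_q$, where $c_\alpha>1$ solves a scalar equation and does not depend on the growth rate of $r$.
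3. The same constant is the limit of $2\ell(\hat\theta)/r$, where $\hat\theta$ is the penalized estimator. This gives a single calibration that is valid with finite or infinite variance.

Several earlier ideas are related. Deleting a growing number of extremes restores normality for sums (Csörgő et al., 1986). The truncation level that emerges below resembles the one chosen deliberately in tuning-free Huber regression (Wang et al., 2021). Kobak et al. (2020) showed that noise covariates can regularize least squares in a different way, by acting as a ridge penalty. Sur et al. (2019) found a rescaled chi-squared limit for logistic regression with dimension proportional to $n$, whereas here rescaling occurs although $r/n\to0$. Our proofs use Gaussian comparison (Gordon, 1985; Thrampoulidis et al., 2015) and leave-one-out arguments in the spirit of El Karoui et al. (2013).

## 2. Empirical likelihood with heavy-tailed errors

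Let $(U_i,\varepsilon_i)$ $(i=1,\ldots,n)$ be independent and identically distributed, and write $h(x)=E\{\varepsilon_1^2I(|\varepsilon_1|\le x)\}$. In the following conditions, $C_0$ and $R$ are positive constants.

- **A.1** The vector $U_i$ is $N(0,\Omega)$ with $\Omega$ nonsingular, and the eigenvalues of $\Sigma={\rm var}(X_i)$ lie in $[C_0^{-1},C_0]$.
- **A.2** The error $\varepsilon_i$ is independent of $U_i$ and is almost surely nonzero. Its law does not depend on $n$, and $h$ is regularly varying at infinity with index $2-\alpha$ for some $\alpha\in(0,2]$.
- **A.3** The dimensions satisfy $p\le r=n^{\rho+o(1)}$ for some $\rho\in(0,1)$.
- **A.4** The parameter space is $\Theta=\{\theta:\|\theta\|\le R\}$, and $\limsup_n\|\theta_0\|<R$.

For $\alpha<2$, the condition on $h$ says that ${\rm pr}(|\varepsilon_1|>x)$ is regularly varying with index $-\alpha$ (Feller, 1971, Ch. XVII). The case $\alpha=2$ includes finite variance. The errors need not be symmetric or centred. The vector $g_i(\theta_0)$ is symmetric about zero, but need not have a mean when $\alpha\le1$.

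Choose $b=b_n\to\infty$ such that $nh(b)/b^2\sim r$, and put
$$
\sigma_n=r^{1/2}b/n\sim\{h(b)/n\}^{1/2},\qquad \beta=(1-\rho)/\alpha .\tag{3}
$$
Then $b=n^{\beta+o(1)}$ and $\sigma_n=n^{\rho/2+\beta-1+o(1)}$. For $\alpha<2$, the expected number of errors exceeding $b$ in absolute value is of order $r$.

We next define the constants in our limits. Let $\phi(w)=w-1-\log w$. For $x,c>0$ and $\xi\in\mathbb R$, set
$$
m(x,c,\xi)=\min_{w>0}\{\phi(w)+\xi xw+x^2w^2/(2c)\}.\tag{4}
$$
At the minimizer, $y=xw$ is the positive root of $y^2+c(\xi+1/x)y=c$. For a function $f(x,\xi)$ and $\xi\sim N(0,1)$, write
$$
\langle f\rangle=(2-\alpha)\int_0^\infty E\{f(x,\xi)\}x^{-1-\alpha}\,dx\quad(\alpha<2),\qquad
\langle f\rangle=\lim_{x\downarrow0}x^{-2}E\{f(x,\xi)\}\quad(\alpha=2).
$$
Let $A(c)=\langle m\rangle$ and $B(c)=\langle y^2\rangle$.

**Proposition 1.** *The function $A$ is strictly convex, $A'(c)=-B(c)/(2c^2)<0$, and $A$ has a unique zero $c_\alpha$. Moreover, $c_2=1$, and $c_\alpha>1$ for $\alpha<2$.*

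Define
$$
s_\alpha=\{c_\alpha^2/B(c_\alpha)\}^{1/\alpha},\qquad\omega_\alpha=c_\alpha/s_\alpha ,\tag{5}
$$
so that $s_2=\omega_2=1$. Our first theorem describes the empirical likelihood at the true parameter.

**Theorem 1.** *Under Conditions A.1–A.3, $\ell(\theta_0)$ is finite with probability tending to one. If $\pi_1,\ldots,\pi_n$ are the optimal weights at $\theta_0$, then*
$$
2\ell(\theta_0)/r\to c_\alpha,\qquad \sigma_n^{-2}\sum_{i=1}^n\pi_i^2\varepsilon_i^2\to\omega_\alpha^2
$$
*in probability, and $\max_i n\pi_i|\varepsilon_i|=O_p(n^\eta b)$ for every $\eta>0$.*

For $\alpha<2$, the largest absolute error is $br^{1/\alpha}n^{o_p(1)}$. The weights thus reduce all large errors to about the size of the $r$th largest. This changes the behaviour of the estimator even when the number of parameters is fixed.

**Theorem 2.** *Suppose that Conditions A.1–A.4 hold, $p$ is fixed and $\rho+2\beta<2$. Any minimizer $\hat\theta_E$ of (1) over $\Theta$ satisfies $\sigma_n^{-1}\Sigma^{1/2}(\hat\theta_E-\theta_0)\to N(0,\omega_\alpha^2I_p)$ in distribution.*

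The inequality $\rho+2\beta<2$ says that $\sigma_n$ tends to zero at a polynomial rate. It always holds when $\alpha\ge1$.

## 3. Penalized empirical likelihood

We now allow $p$ to grow. Following Leng & Tang (2012), consider
$$
\ell_p(\theta)=\ell(\theta)+n\sum_{j=1}^pp_\tau(|\theta_j|),\tag{6}
$$
where $p_\tau$ is the smoothly clipped absolute deviation penalty of Fan & Li (2001) with a fixed parameter $a>2$. This penalty is continuous and nondecreasing, equals $\tau t$ for $t\le\tau$, and equals $(a+1)\tau^2/2$ for $t\ge a\tau$. Since $\ell$ is lower semicontinuous, (6) attains its minimum on $\Theta$.

Let $\mathcal A=\{j:\theta_{0j}\ne0\}$ and $d=|\mathcal A|$. A subscript $\mathcal A$ denotes the corresponding subvector or principal submatrix. We need two further conditions.

- **A.5** The number $d\ge1$ is fixed, and $\min_{j\in\mathcal A}|\theta_{0j}|\ge C_0^{-1}$.
- **A.6** The tuning parameter satisfies $n\tau^2=n^{\nu+o(1)}$, where
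$$\max(\rho/2,\ \rho-2\beta)<\nu<\min(1-\beta,\ 2-2\beta-\rho).$$

The interval in A.6 is nonempty for every $\rho$ when $\alpha\ge1$. When $\alpha<1$, it is nonempty if $\rho>4(1-\alpha)/(4-3\alpha)$. For $\alpha>1$ it contains values $\nu>\rho$, which meet the requirement $\tau(n/p)^{1/2}\to\infty$ of Leng & Tang (2012). We do not claim that A.6 is necessary.

**Theorem 3.** *Let $\hat\theta$ be any global minimizer of (6) over $\Theta$. Under Conditions A.1–A.6, the following hold.*

1. *With probability tending to one, $\{j:\hat\theta_j\ne0\}=\mathcal A$.*
2. *In distribution, $\sigma_n^{-1}\Sigma_{\mathcal A}^{1/2}(\hat\theta_{\mathcal A}-\theta_{0\mathcal A})\to N(0,\omega_\alpha^2I_d)$.*

Let $\tilde\theta_{\mathcal A}$ be the least squares estimator in the true model. It is also the oracle empirical likelihood estimator that uses only the equations indexed by $\mathcal A$.

**Corollary 1.** *Under Conditions A.1–A.6 with $\alpha<2$,*
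$$
\|\hat\theta-\theta_0\|\big/\|\tilde\theta_{\mathcal A}-\theta_{0\mathcal A}\|=r^{1/2-1/\alpha+o_p(1)}.
$$

Thus an oracle that removes the irrelevant covariates together with their equations obtains a slower rate of convergence.

We turn to inference on the nonzero components. Let $L$ be a fixed $q\times d$ matrix of rank $q$, and consider $H_0:L\theta_{0\mathcal A}=\psi$. With $\hat d$ the number of nonzero components of $\hat\theta$, define
$$
T(\psi)=2\Big\{\min_{\theta\in\Theta,\ L\theta_{\mathcal A}=\psi}\ell_p(\theta)-\ell_p(\hat\theta)\Big\},\qquad \hat c=\frac{2\ell(\hat\theta)}{r-\hat d}.\tag{7}
$$

**Theorem 4.** *Under $H_0$ and Conditions A.1–A.6, $T(\psi)\to c_\alpha\chi^2_q$ in distribution and $\hat c\to c_\alpha$ in probability. Consequently $T(\psi)/\hat c\to\chi_q^2$ in distribution.*

By Proposition 1, the uncorrected test has limiting size above its nominal level whenever $\alpha<2$. In contrast, the set $\{\psi:T(\psi)\le\hat c\,\chi^2_{q,1-\gamma}\}$ has limiting coverage $1-\gamma$. The correction resembles the dispersion adjustment in quasi-likelihood (Wedderburn, 1974). It uses only the minimized criterion, and needs no estimate of $\alpha$, $b$ or the rate $\sigma_n$.

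## 4. Examples

*Example 1.* Suppose that $E(\varepsilon_1^2)<\infty$. Then $\sigma_n^2\sim E(\varepsilon_1^2)/n$ and $c_2=\omega_2=1$. Theorems 3 and 4 give the usual oracle property and Wilks limit for model (2), for every $\rho<1$. The correction in (7) has no first-order effect.

*Example 2.* Take standard Cauchy errors and the least squares equations, so that $r=p$. Then $h(x)\sim2x/\pi$ and $\sigma_n\sim2/(\pi p^{1/2})$. Condition A.6 becomes $\max(\rho/2,3\rho-2)<\nu<\rho$. Oracle least squares is inconsistent, whereas
$$
p^{1/2}\Sigma_{\mathcal A}^{1/2}(\hat\theta_{\mathcal A}-\theta_{0\mathcal A})\to N(0,4\pi^{-2}\omega_1^2I_d).
$$
The number of irrelevant covariates takes the place of the sample size. The Appendix shows that $c_1$ solves
$$
4E\{(1+c\xi^2/4)^{3/2}\}=3cE\{(1+c\xi^2/4)^{1/2}\}.\tag{8}
$$
Numerically $c_1\approx2.37$, so an uncorrected test of one restriction at level $0.05$ has limiting size about $0.20$.

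*Example 3.* The last $r-p$ components of $U_i$ may be simulated independently of the data. By Theorem 2, for fixed $p$ and any $\alpha\in(0,2]$, adding enough such equations gives an asymptotically normal estimator. The exponent of $n$ in $\sigma_n$ approaches $-1/2$ as $\rho$ approaches one.

These results describe what empirical likelihood does with unbounded estimating functions. They are not optimality statements: under a suitable density condition, least absolute deviations attains the rate $n^{-1/2}$ in the true model. The proofs rely on the centred Gaussian design and on the independence of the errors, and they do not cover an intercept.

## Appendix

### Notation and standard tools

The letter $C$ denotes a constant that may change between occurrences. An event holds with overwhelming probability if its complement has probability $O(n^{-K})$ for every $K$. We write $S\prec S'$ if, for each $\eta>0$, $|S|\le n^\eta S'$ with overwhelming probability. We write $S\doteq s$ if, for each $\eta>0$, $|S-s|\le\eta$ with overwhelming probability. Union bounds over observations and coordinates are used without comment. Matrix norms are operator norms.

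A nonsingular linear transformation of the equations leaves (1) unchanged. Put $Z_i=\Omega^{-1/2}U_i$, and let $Z$ have rows $Z_i^{\rm T}$. Then $X_i=\Gamma^{\rm T}Z_i$ for a nonrandom matrix with $\Gamma^{\rm T}\Gamma=\Sigma$. Let $e_i=\varepsilon_i/b$ and $f_i=r^{1/2}n^{-1}X_i^{\rm T}\Delta$. We have
$$
\ell(\theta_0+\sigma_n\Delta)=\sup_\lambda F_\Delta(\lambda),\qquad F_\Delta(\lambda)=\sum_i\log\{1+(e_i-f_i)Z_i^{\rm T}\lambda\}.
$$
When $F_0$ has a maximizer $\hat\lambda$, write
$$
u_i=Z_i^{\rm T}\hat\lambda,\quad w_i=n\pi_i=(1+e_iu_i)^{-1},\quad v_i=e_iw_i,\quad W={\rm diag}(w_i),\quad H=\sum_iv_i^2Z_iZ_i^{\rm T}.
$$
Then $Z^{\rm T}v=0$ and $u_iv_i=1-w_i$.

For weights $t_i\in[0,1]$ independent of $Z$, standard Gaussian matrix bounds (Vershynin, 2018, §§4.6, 5.2 and 8.7) give, with overwhelming probability,
$$
\Big\|\sum_it_iZ_iZ_i^{\rm T}\Big\|\le C\Big(r+\sum_it_i\Big),\qquad\|Z^{\rm T}Z-nI\|\le C(nr)^{1/2}.\tag{A1}
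$$

We use Gordon's inequality in the form given by Thrampoulidis et al. (2015). Let $\xi\in\mathbb R^n$ and $\zeta\in\mathbb R^r$ be independent standard normal vectors. If $v$ and $\lambda$ range over compact sets and $f$ is continuous, then
$$
{\rm pr}\Big[\min_v\max_\lambda\{v^{\rm T}Z\lambda+f(v,\lambda)\}<t\Big]\le2\,{\rm pr}\Big[\min_v\max_\lambda\{\|\lambda\|\xi^{\rm T}v+\|v\|\zeta^{\rm T}\lambda+f(v,\lambda)\}\le t\Big].\tag{A2}
$$
No convexity is required. We also use $\log(1+z)\ge z-z^2$ for $z\ge-1/2$.

### The constants

*Proof of Proposition 1 and (8).* The first-order condition in (4) is $w=1-\xi y-y^2/c$. Hence $0<w\le1+c\xi^2/4$ and $y\le c^{1/2}+c|\xi|$. Also
$$
\partial m/\partial x=(1-w)/x=\xi w+xw^2/c,\qquad\partial m/\partial c=-y^2/(2c^2),
$$
and $m\to0$ as $x\downarrow0$. For $c$ in a compact subset of $(0,\infty)$, there is therefore a polynomial $P=P(|\xi|)$ such that
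$$
\begin{gathered}
y^2\le P\min(x^2,1),\qquad|m|\le P\log(1+x),\\
|m-\xi x-(c^{-1}-\xi^2)x^2/2|+|y^2-x^2|\le Px^3\quad(x\le1).
\end{gathered}\tag{A3}
$$
Thus $A$ and $B$ are finite, and $A'(c)=-B(c)/(2c^2)$. For $\alpha=2$ we get $A(c)=(c^{-1}-1)/2$ and $B(c)=1$, which settles that case.

Let $\alpha<2$. The ratio $y/c$ is the positive root of $t^2+(\xi+1/x)t=1/c$, so it decreases strictly in $c$. Hence $A$ is strictly convex. As $c\to\infty$, $m$ decreases, with limit $-\infty$ when $\xi<-1/x$. By monotone convergence, $A(c)\to-\infty$.

Since $\partial y/\partial\xi=-y^2/(1+y^2/c)$, Gaussian integration by parts gives
$$
x\,\partial E(m)/\partial x=E(\xi y+y^2/c)=E\{y^2/c-y^2/(1+y^2/c)\}.\tag{A4}
$$
This is positive at $c=1$. Hence $A(1)>0$, and the proposition follows.

For $\alpha=1$, integration by parts in $x$ and (A4) give $A(c)=\langle y^2/c-y^2/(1+y^2/c)\rangle$. Substitute $\xi+1/x=2c^{-1/2}\sinh t$, so that $y=c^{1/2}e^{-t}$, and let $\sinh t_0=c^{1/2}\xi/2$. By the symmetry of $t_0$,
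$$
c^{1/2}A(c)=E(e^{-t_0}+e^{-3t_0}/3-ce^{-t_0})=E\{(4/3)\cosh^3t_0-c\cosh t_0\}.
$$
This proves (8). □

**Lemma 1.** *Assume A.2 and A.3, and fix $s,c>0$. Let $\xi_1,\ldots,\xi_n$ be independent standard normal variables, independent of the errors. If $f(x,\xi)$ is $m$, $y^2$ or $\min(x^2,1)$, then $r^{-1}\sum_if(s|e_i|,\xi_i)\doteq s^\alpha\langle f\rangle$.*

*Proof.* Let $\mu_n(dx)=(n/r)x^2\,{\rm pr}(s|e_1|\in dx)$. For each $x>0$,
$$
\mu_n[0,x]=ns^2h(bx/s)/(rb^2)\to s^\alpha x^{2-\alpha}.
$$
Potter's bound (Bingham et al., 1987, Theorem 1.5.6) gives $\mu_n[0,x]\le Cx^{2-\alpha/2}$ for all $x\ge1$ and large $n$.

By (A3), $x^{-2}E\{f(x,\xi)\}$ extends continuously to zero and is $O(x^{-2}\log x)$ at infinity. Summing over dyadic intervals shows that its tail integrals with respect to $\mu_n$ are uniformly small. Therefore $(n/r)E\{f(s|e_1|,\xi_1)\}\to s^\alpha\langle f\rangle$.

The same bounds give $nE|f(s|e_1|,\xi_1)|^k=O(r)$ for each $k\ge2$. By Rosenthal's inequality, the $k$th absolute central moment of the sum is $O(r^{k/2})$. Markov's inequality and A.3 complete the proof. □

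### The empirical likelihood at the true parameter

Conditions A.1–A.3 are assumed from now on.

**Lemma 2.** *With overwhelming probability, $\hat\lambda$ exists and is unique. Moreover, $2\ell(\theta_0)/r\doteq c_\alpha$, $\|\hat\lambda\|\doteq s_\alpha$ and $r^{-1/2}\|v\|\doteq\omega_\alpha$.*

*Proof. Step 1: comparison.* In this proof $w$ ranges over $(0,\infty)^n$, with $v_i=e_iw_i$ and $y_i=s|e_i|w_i$. Writing $\Phi(w)=\sum_i\phi(w_i)$, we have $F_0(\lambda)=\inf_w\{\Phi(w)+v^{\rm T}Z\lambda\}$. Define
$$
\Psi(s,w)=\Phi(w)+\xi^{\rm T}y+\|\zeta\|\,\|y\|,\qquad\Psi_*(s)=\inf_w\Psi(s,w).
$$
The function $\Psi$ is convex in $w$ and affine in $s\ge0$. Thus $\Psi_*$ is concave, and $\Psi_*(0)=0$.

Let $\mathcal W$ be a relatively closed set of weights determined by the errors, and let $\mathcal I\subset[0,\infty)$ be closed. For any $s>0$,
$$
{\rm pr}\big[\inf\{\Phi(w):w\in\mathcal W,\ Z^{\rm T}v=0\}<t\big]\le2\,{\rm pr}\Big\{\inf_{\mathcal W}\Psi(s,w)\le t\Big\},\tag{A5}
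$$
$$
{\rm pr}\Big\{\sup_{\|\lambda\|\in\mathcal I}F_0(\lambda)>t\Big\}\le2\,{\rm pr}\Big\{\sup_{\mathcal I}\Psi_*\ge t\Big\}.\tag{A6}
$$

To see this, condition on the errors and absorb their signs into $\xi$. For (A5), apply (A2) with $\|\lambda\|=s$, and exhaust $\mathcal W$ by compact sets. For (A6), first take $\mathcal I$ compact and bound $F_0$ above by restricting $w$ to $[M^{-1},M]^n$. Apply (A2) to the negative objective, with the roles of $v$ and $\lambda$ interchanged. The sets $\{s\in\mathcal I:\min_{[M^{-1},M]^n}\Psi(s,\cdot)\ge t\}$ are compact and decrease in $M$. If they are all nonempty, then $\Psi_*(s)\ge t$ for some $s\in\mathcal I$. Letting $M\to\infty$, and then exhausting a general $\mathcal I$ by compact sets, gives (A6).

*Step 2: minimization over the weights.* For every $c>0$,
$$
\Psi(s,w)=\Big[\sum_i\Big\{\phi(w_i)+\xi_iy_i+\frac{y_i^2}{2c}\Big\}+\frac c2\|\zeta\|^2\Big]-\frac{(\|y\|-c\|\zeta\|)^2}{2c}.\tag{A7}
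$$
Let $rD_n(s,c)$ be the minimum over $w$ of the term in square brackets. By Lemma 1,
$$
D_n(s,c)\doteq D(s,c)=s^\alpha A(c)+c/2.
$$
At $c=c_\alpha$, we have $D=c_\alpha/2$ and $\partial D/\partial c=\{1-(s/s_\alpha)^\alpha\}/2$. Hence $D(s_\alpha,\cdot)$ has its unique minimum at $c_\alpha$, while $\inf_cD(s,c)<c_\alpha/2$ for $s\ne s_\alpha$.

Fix a small $\eta>0$. The assertions in the rest of this proof hold with overwhelming probability, and $\eta'$ denotes a positive constant depending on $\eta$.

Take $s=s_\alpha$, and let $w^\dagger$ attain $D_n(s_\alpha,c_\alpha)$. By Lemma 1 and (5), $\|y^\dagger\|/\|\zeta\|\doteq c_\alpha$. Hence $\Psi(s_\alpha,w^\dagger)/r\doteq c_\alpha/2$.

On the two sets where $\|y\|/\|\zeta\|=c_\alpha\pm\eta$, identity (A7) with $c=c_\alpha\pm\eta$ gives $\Psi(s_\alpha,w)/r\ge c_\alpha/2+\eta'$. Convexity along segments starting at $w^\dagger$ then gives
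$$
\Psi(s_\alpha,w)/r\ge c_\alpha/2+\eta'\quad\text{whenever}\quad\big|\,\|y\|/\|\zeta\|-c_\alpha\big|\ge\eta.\tag{A8}
$$
For the remaining $w$, (A7) gives $\Psi(s_\alpha,w)/r\ge D_n(s_\alpha,c_\alpha)-C\eta^2$. Since $\eta$ is arbitrary, $\Psi_*(s_\alpha)/r\doteq c_\alpha/2$.

*Step 3: maximization over the radius.* By (A7), $\Psi_*(s)\le rD_n(s,c)$ for every $c$. Therefore $\Psi_*(s_\alpha\pm\eta)/r\le c_\alpha/2-\eta'$. Concavity and Step 2 yield
$$
\sup_{|s-s_\alpha|\ge\eta}\Psi_*(s)/r\le c_\alpha/2-\eta'.\tag{A9}
$$
Since $\Psi_*(s)/s$ is nonincreasing, we also have $\Psi_*(s)/r\le c_\alpha/2+C\eta$ for $|s-s_\alpha|\le\eta$.

*Step 4: conclusion.* By (A6), $\ell(\theta_0)/r\le c_\alpha/2+C\eta$. As $F_0$ is bounded above and $Z$ has rank $r$, no nonzero $\lambda$ has $e_iZ_i^{\rm T}\lambda\ge0$ for all $i$. The domain of $F_0$ is therefore bounded, and a unique maximizer exists. Its weights satisfy $Z^{\rm T}v=0$ and $\Phi(w)=\ell(\theta_0)$.

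Step 2 and (A5) give the matching lower bound, so $2\ell(\theta_0)/r\doteq c_\alpha$. Now (A6) and (A9) give $\|\hat\lambda\|\doteq s_\alpha$. Finally, apply (A5) and (A8) to $\mathcal W=\{w:|s_\alpha r^{-1/2}\|v\|-c_\alpha|\ge2\eta\}$. The optimal weights lie outside this set, which proves the last assertion. □

**Lemma 3.** *With overwhelming probability, $\|H^{-1}\|\le C/r$. Moreover,*
$$
\max_i(w_i+|v_i|+|u_i|)\prec1,\qquad\|H\|\prec r,\qquad\|Z^{\rm T}W^kZ-nI\|\prec(nr)^{1/2}\quad(k=1,2).
$$

*Proof. Step 1: the smallest eigenvalue.* Let $t_i=\min(M|e_i|,1)$ and $S=\sum_it_i^2$. By Lemma 1, we may fix $M$ so that $400r\le S\le Cr$ with overwhelming probability. Consider
$$
\sup_{\|z\|=1}\Big|\sum_it_i^2\{|Z_i^{\rm T}z|-(2/\pi)^{1/2}\}\Big|.
$$
Given the errors, symmetrization and contraction (Ledoux & Talagrand, 1991, Theorem 4.12) bound its expectation by $4E\|\sum_it_i^2Z_i\|\le4(rS)^{1/2}$. It is an $S^{1/2}$-Lipschitz function of $Z$. By Gaussian concentration, it is at most $5(rS)^{1/2}\le S/4$ with overwhelming probability.

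Since $1/v_i=1/e_i+u_i$, we have $t_i^2/|v_i|\le t_i(M+|u_i|)$. Lemma 2 and (A1) then give $\sum_it_i^4/v_i^2\le Cr$. For every unit vector $z$, the Cauchy–Schwarz inequality yields
$$
S^2/4\le\Big(\sum_it_i^2|Z_i^{\rm T}z|\Big)^2\le Cr\,z^{\rm T}Hz .
$$
This proves the first assertion.

*Step 2: the weights.* Fix $i$, and let primes denote quantities computed without observation $i$. Lemma 2 and Step 1 apply to that sample with the same $r$ and $b$. By independence, $u_i'=Z_i^{\rm T}\hat\lambda'\prec1$.

The gradient of the concave function $F_0'$ at $\hat\lambda$ is $-v_iZ_i$. Thus, for every $\lambda$,
$$
F_0'(\lambda)\le F_0'(\hat\lambda)-v_i(Z_i^{\rm T}\lambda-u_i).
$$
Using $F_0'(\hat\lambda)\le F_0'(\hat\lambda')$ and $u_iv_i=1-w_i$, we obtain
$$
w_i+v_iZ_i^{\rm T}\lambda\le1+F_0'(\hat\lambda')-F_0'(\lambda).\tag{A10}
$$

By Lemma 2, the set $\mathcal J=\{j\ne i:|v_j'|>2\omega_\alpha\}$ has at most $r/2$ elements with overwhelming probability. Let $\Pi$ project onto the orthogonal complement of $\{Z_j:j\in\mathcal J\}$, and put
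$$
\gamma={\rm sign}(e_i)(1+|u_i'|)\,\Pi Z_i/\|\Pi Z_i\|^2,\qquad z_j=v_j'Z_j^{\rm T}\gamma\quad(j\ne i).
$$
Conditioning on the other observations shows that $\|\Pi Z_i\|^2\ge r/4$ with overwhelming probability, and that $Z_j^{\rm T}\Pi Z_i\prec r^{1/2}$. Hence $\max_{j\ne i}|Z_j^{\rm T}\gamma|\prec r^{-1/2}$.

Since $z_j=0$ on $\mathcal J$, it follows that $\max_j|z_j|\prec r^{-1/2}$. Also $\sum_jz_j^2\prec\|v'\|^2/r\prec1$ and $\sum_jz_j=0$. Therefore
$$
F_0'(\hat\lambda')-F_0'(\hat\lambda'+\gamma)=-\sum_j\log(1+z_j)\prec1.
$$
At $\lambda=\hat\lambda'+\gamma$ we have $v_iZ_i^{\rm T}\lambda\ge|v_i|$. Thus (A10) gives $w_i+|v_i|\prec1$.

*Step 3: the remaining bounds.* Now let $z_j=v_j'Z_j^{\rm T}(\hat\lambda-\hat\lambda')$, so that $z_j>-1$ and $v_j=v_j'/(1+z_j)$. Subtracting the two score equations and multiplying by $\hat\lambda-\hat\lambda'$ gives
$$
\sum_{j\ne i}\frac{z_j^2}{1+z_j}=v_i(u_i-u_i')=1-w_i-v_iu_i'\prec1.
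$$
The terms are nonnegative and $z^2/(1+z)\ge z-1$. Hence $\max_j|z_j|\prec1$, and then $\sum_jz_j^2\prec1$. Step 1 applied to $H'$ gives $\|\hat\lambda-\hat\lambda'\|\prec r^{-1/2}$. Since $\|Z_i\|\prec r^{1/2}$, we conclude that $u_i\prec1$.

With $a_i=\min(|e_i|,1)$, we now have $v_i\prec a_i$ and $w_i^k-1\prec a_i$ for $k=1,2$. Lemma 1 gives $\sum_ia_i^2\prec r$, so $\sum_ia_i\prec(nr)^{1/2}$. The last two assertions follow from (A1). □

*Proof of Theorem 1.* Since $n\pi_i\varepsilon_i=bv_i$, the theorem follows from Lemmas 2 and 3. □

### The score and the curvature

The next lemma is a deterministic Newton estimate of the kind used for self-concordant functions (Nesterov & Nemirovskii, 1994).

**Lemma 4.** *Let $Q$ be an $n\times r$ matrix of rank $r$ with rows $Q_i^{\rm T}$, and let $\mathcal V$ be a subspace of $\mathbb R^r$. Suppose that $z=Q\gamma$ satisfies*
$$
\sum_i(1-z_i)Q_i\perp\mathcal V,\qquad\chi=\Big(\sum_iz_i^4\Big)^{1/2}\le1/24.
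$$
*Then $\sum_i\log(1+Q_i^{\rm T}\lambda)$ has a unique maximizer $\gamma^*$ over $\lambda\in\gamma+\mathcal V$, and $z^*=Q\gamma^*$ satisfies $\|z^*-z\|\le6\chi$.*

*Proof.* The case $\chi=0$ is immediate. Otherwise take $t\in Q\mathcal V$ with $\|t\|=6\chi$. Then $|z_i|,|t_i|\le1/4$ and $\sum_it_i(1-z_i)=0$. The derivative of the objective at $z+t$ in direction $t$ is
$$
\sum_i\frac{t_iz_i^2}{1+z_i}-\sum_i\frac{t_i^2}{(1+z_i)(1+z_i+t_i)}\le\frac43\chi\|t\|-\frac8{15}\|t\|^2<0.
$$
The conclusion follows from strict concavity. □

Define $G=r^{1/2}n^{-1}\Gamma^{\rm T}Z^{\rm T}WZ\hat\lambda$ and $J=r\Gamma^{\rm T}H^{-1}\Gamma$.

**Lemma 5.** *We have $\|G\|_\infty\prec1$ and $\max_i\|\Gamma^{\rm T}H^{-1}Z_i\|_\infty\prec r^{-1}$. For a nonrandom index set $\mathcal S$ of fixed size,*
$$
\Sigma_{\mathcal S}^{-1/2}G_{\mathcal S}\to N(0,s_\alpha^2I)\ \text{ in distribution},\qquad J_{\mathcal S}=(s_\alpha^2/c_\alpha)\Sigma_{\mathcal S}+o_p(1).
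$$

*Proof.* Replace each $Z_i$ by $OZ_i$, where $O$ is an independent uniformly distributed orthogonal matrix. This preserves the law of the sample and leaves $u$, $v$ and $w$ unchanged. It maps $H$ to $OHO^{\rm T}$, and multiplies each of
$$
\hat\lambda,\qquad H^{-1}Z_i,\qquad(Z^{\rm T}WZ-nI)\hat\lambda
$$
by $O$. Put $\kappa={\rm tr}(H^{-1})$. For any nonrandom unit vector $x$, concentration on the sphere and Lemma 3 give
$$
\begin{gathered}
x^{\rm T}\hat\lambda\prec r^{-1/2},\qquad x^{\rm T}H^{-1}Z_i\prec r^{-1},\\
x^{\rm T}(Z^{\rm T}WZ-nI)\hat\lambda\prec n^{1/2},\qquad rx^{\rm T}H^{-1}x-\kappa\prec r^{-1/2}.
\end{gathered}\tag{A11}
$$
Moreover, $\hat\lambda/\|\hat\lambda\|$ is uniform on the sphere and independent of $(\|\hat\lambda\|,\kappa)$. In particular, $\|G-r^{1/2}\Gamma^{\rm T}\hat\lambda\|_\infty\prec(r/n)^{1/2}$. These facts prove all assertions except the last, for which it suffices to show that $\kappa\to s_\alpha^2/c_\alpha$ in probability.

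We identify $\kappa$ by deleting one equation. Let $\iota$ be the first coordinate vector and $S=\hat\lambda_1/(H^{-1})_{11}$. Then $S\prec r^{1/2}$, because $(H^{-1})_{11}\ge1/\|H\|$. In Lemma 4 take
$$
Q_i=v_iZ_i,\qquad\mathcal V=\iota^\perp,\qquad\gamma=-SH^{-1}\iota.
$$
We have $\sum_i(1-z_i)Q_i=S\iota$ and $\|z\|^2=S^2(H^{-1})_{11}\prec1$. By (A11), $\|z\|_\infty\prec r^{-1/2}$. Thus $\chi\prec r^{-1/2}$, and the lemma applies.

Since $\hat\lambda+\gamma\in\mathcal V$, the vector $\hat\lambda+\gamma^*$ maximizes $F_0$ over $\mathcal V$. The corresponding weighted errors are
$$
v_i^\circ=v_i/(1+z_i^*)=v_i(1-z_i+t_i),\qquad\|t\|\prec r^{-1/2}.
$$
Consequently $|\sum_iv_i^\circ Z_{i1}-S|\le\|t\|\,\|H\|^{1/2}\prec1$, and $r^{-1/2}\|v^\circ\|\doteq\omega_\alpha$. Both the existence and the value of $v^\circ$ are determined without the first column of $Z$. Hence $r^{-1/2}S\to N(0,\omega_\alpha^2)$ in distribution.

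On the other hand, (A11) and $1/\kappa\prec1$ give
$$
r^{-1/2}S=\frac{\|\hat\lambda\|}{\kappa}\cdot\frac{r^{1/2}\hat\lambda_1}{\|\hat\lambda\|}+o_p(1).
$$
The two factors are independent, and the second converges to $N(0,1)$. The first is therefore tight. Any subsequential limit $V$ of it satisfies $E\exp(-t^2V^2/2)=\exp(-t^2\omega_\alpha^2/2)$ for all real $t$. By uniqueness of Laplace transforms, $V=\omega_\alpha$. Thus $\kappa\to s_\alpha/\omega_\alpha=s_\alpha^2/c_\alpha$ in probability. □

### The criterion away from the true parameter

The estimates in the next two lemmas are deterministic consequences of (A1), Lemmas 3 and 5, and $\max_{i,j}|X_{ij}|\prec1$. They therefore hold simultaneously for all the stated values of $\Delta$.

**Lemma 6.** *Fix $\eta_0,\eta>0$. With overwhelming probability, whenever $0<\sigma_n\|\Delta\|_1\le n^{-\eta_0}b$,*
$$
\ell(\theta_0+\sigma_n\Delta)-\ell(\theta_0)\ge n^{-\eta}\|\Delta\|^2\min(1,r^{1/2}/\|\Delta\|_1)-n^\eta\|\Delta\|_1 .
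$$

*Proof.* Choose $0<\eta'<\min(\eta,\eta_0,1-\rho)$, and put
$$
t=n^{-\eta'}\min(1,r^{1/2}/\|\Delta\|_1),\qquad l_i=tr^{-1/2}X_i^{\rm T}\Delta .
$$
Then $\max_i|l_i|\prec n^{-\eta'}$ and $\max_i|f_i|\prec n^{-\eta_0}$. Direct multiplication gives
$$
F_\Delta(\hat\lambda-tr^{-1/2}\Gamma\Delta)=\ell(\theta_0)+\sum_i\log(1+z_i),\qquad z_i=-v_il_i-w_i(u_i-l_i)f_i .
$$
By Lemma 3, $\|z\|_\infty\le1/2$ with overwhelming probability. Since $\sum_iv_il_i=0$,
$$
\sum_iz_i=-G^{\rm T}\Delta+tn^{-1}\Delta^{\rm T}\Gamma^{\rm T}Z^{\rm T}WZ\Gamma\Delta\ge-\|G\|_\infty\|\Delta\|_1+t\|\Delta\|^2/C.
$$
Also
$$
\sum_iz_i^2\prec t^2r^{-1}\|H\|\,\|\Delta\|^2+\|f\|^2\prec(t^2+r/n)\|\Delta\|^2.
$$
The restriction on $\Delta$ implies $r/n\le tn^{\eta'}\max(r/n,n^{-\eta_0})$. Thus $t^2+r/n$ is smaller than $t$ by a positive power of $n$. The result follows from $\log(1+z)\ge z-z^2$ and $\|G\|_\infty\prec1$. □

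**Lemma 7.** *There is $\eta_1>0$ such that the following hold with overwhelming probability, uniformly over $\|\Delta\|_1\le n^{\eta_1}$. The function $\ell(\theta_0+\sigma_n\Delta)$ is differentiable in $\Delta$, and*
$$
\big|\ell(\theta_0+\sigma_n\Delta)-\ell(\theta_0)+G^{\rm T}\Delta-\Delta^{\rm T}J\Delta/2\big|\le n^{-\eta_1}.
$$
*On the same set, $\|\nabla_\Delta\ell(\theta_0+\sigma_n\Delta)\|_\infty\prec1+\|\Delta\|_1$.*

*Proof.* Put $N=1+\|\Delta\|_1$ and $\delta=r^{-1/2}+(r/n)^{1/2}$. Choose $\eta_1>0$ so that $n^{7\eta_1}\delta\to0$. We have $\|f\|_\infty\prec Nr^{1/2}/n$ and $\|f\|\prec N(r/n)^{1/2}$. Since $F_\Delta(\hat\lambda)-\ell(\theta_0)=\sum_i\log(1-w_iu_if_i)$,
$$
F_\Delta(\hat\lambda)-\ell(\theta_0)+G^{\rm T}\Delta\prec N^2\delta^2.\tag{A12}
$$

Next, $F_\Delta(\hat\lambda+\gamma)-F_\Delta(\hat\lambda)=\sum_i\log(1+Q_i^{\rm T}\gamma)$, where
$$
Q_i=\{v_i-w_i^2f_i/(1-w_iu_if_i)\}Z_i.
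$$
Lemma 3 and (A1) give
$$
\|Q-{\rm diag}(v)Z\|\prec N\delta,\qquad\|Q^{\rm T}Q-H\|\prec N\delta r^{1/2},\qquad\Big\|\sum_iQ_i+r^{1/2}\Gamma\Delta\Big\|\prec N^2\delta r^{1/2}.
$$
For the last bound, we used $Z^{\rm T}v=0$, the estimate for $Z^{\rm T}W^2Z$, and $\|\sum_iQ_i+Z^{\rm T}W^2f\|\prec n^{1/2}\|f\|_\infty\|f\|$.

Set $\gamma=(Q^{\rm T}Q)^{-1}\sum_iQ_i$ and $\gamma^0=-r^{1/2}H^{-1}\Gamma\Delta$. Then $\|\gamma^0\|\prec Nr^{-1/2}$ and $\|\gamma-\gamma^0\|\prec N^2\delta r^{-1/2}$. The vectors $z=Q\gamma$ and $z^0={\rm diag}(v)Z\gamma^0$ satisfy
$$
\|z-z^0\|\prec N^2\delta,\qquad\|z^0\|^2=\Delta^{\rm T}J\Delta\prec N^2,\qquad\|z^0\|_\infty\prec Nr^{-1/2},
$$
where the last estimate uses Lemma 5. Hence $\chi\le\|z\|_\infty\|z\|\prec N^3\delta$. Lemma 4 with $\mathcal V=\mathbb R^r$ gives a maximizer $\gamma^*$ with $\|z^*-z\|\prec N^3\delta$.

Since $\sum_i(1-z_i)Q_i=0$, we have $\sum_iz_i^*=z^{\rm T}z^*$. Taylor expansion gives
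$$
\sum_i\log(1+z_i^*)=\|z\|^2/2-\|z^*-z\|^2/2+O(\|z^*\|_\infty\|z^*\|^2).
$$
The difference between this and $\Delta^{\rm T}J\Delta/2$ is $\prec N^5\delta$. Together with (A12), this proves the expansion.

The maximizer is interior and has a nonsingular Hessian, so the implicit function theorem gives differentiability. The $j$th partial derivative is $-r^{1/2}n^{-1}\sum_iw_i^*u_i^*X_{ij}$, where
$$
u^*=u+Z\gamma^*,\qquad w_i^*=w_i/\{(1-w_iu_if_i)(1+z_i^*)\}.
$$
Here $\|u^*-u\|\prec N(n/r)^{1/2}$, $\|w^*-w\|\prec N$ and $\|w^*\|_\infty\prec1$. Thus the vector with entries $w_i^*u_i^*-w_iu_i$ has norm $\prec N(n/r)^{1/2}$. By the Cauchy–Schwarz inequality, the difference between the partial derivative and $-G_j$ is $\prec N$. □

### Proofs of the remaining results

*Proof of Theorem 2.* Since $p$ is fixed and $\beta>0$, Lemma 6 applies throughout $\Theta$. If $\Delta\ne0$ and $\ell(\theta_0+\sigma_n\Delta)\le\ell(\theta_0)$, it gives $\min(\|\Delta\|,r^{1/2})\le Cn^{2\eta}$. Hence $\hat\Delta=(\hat\theta_E-\theta_0)/\sigma_n$ satisfies $\|\hat\Delta\|_1\prec1$.

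By Lemma 5, the quadratic in Lemma 7 has minimizer $J^{-1}G=O_p(1)$, and $\|J^{-1}\|=O_p(1)$. As $\sigma_n\to0$, the point $\theta_0+\sigma_nJ^{-1}G$ lies in $\Theta$ with probability tending to one. Comparing the criterion at these two points gives $\hat\Delta=J^{-1}G+o_p(1)$. The limit follows from Lemma 5 and (5). □

*Proof of Theorem 3.* Put $\Lambda=n\tau^2$ and $\bar K=1+r/\Lambda$. By A.6, $\tau\to0$, $\sigma_n$ tends to zero at a polynomial rate, and there is $\eta_0>0$ such that, for large $n$,
$$
\bar K^{1/2}\le n^{-2\eta_0}b,\qquad\bar K\le n^{-\eta_0}r^{1/2},\qquad n^{\eta_0}\le\Lambda\le n^{-\eta_0}\min(\sigma_n^{-2},r^{1/2}\sigma_n^{-1}).\tag{A13}
$$
Also $n\tau\sigma_n\ge\Lambda^{1/2}/C$, because $n\sigma_n^2\sim h(b)$ is bounded away from zero. Steps 1 and 2 hold with overwhelming probability, simultaneously for all $\theta=\theta_0+\sigma_n\Delta\in\Theta$ with $\Delta\ne0$ and $\ell_p(\theta)\le\ell_p(\theta_0)$.

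*Step 1: a preliminary bound.* Let $k$ be the number of $j\notin\mathcal A$ with $|\theta_j|>\tau$. Let $M$ be the sum of $|\Delta_j|$ over the other $j\notin\mathcal A$. With $K=(k+d)^{1/2}$ and $D=\|\Delta\|$, we have $\|\Delta\|_1\le KD+M$.

The penalty outside $\mathcal A$ is at least $k\Lambda+n\tau\sigma_nM$. Since $\ell\ge0$ and $\ell(\theta_0)\le Cr$, this is at most $C(r+\Lambda)$. It follows that $k\le C\bar K$ and $\sigma_nM\le C\bar K\tau\le C\bar K^{1/2}$, where we used $\bar K\tau^2=(\Lambda+r)/n\to0$. As $\sigma_nD\le2R$, we obtain $\sigma_n\|\Delta\|_1\le C\bar K^{1/2}$. By (A13), Lemma 6 applies.

*Step 2: localization.* Let $I_0=1$ if $|\theta_j|<a\tau$ for some $j\in\mathcal A$, and $I_0=0$ otherwise. The penalty on $\mathcal A$ is below its value at $\theta_0$ by at most $C\Lambda I_0$. By A.5, $I_0=1$ implies $D\ge1/(C\sigma_n)$. For any fixed $0<\eta<\eta_0/10$, Lemma 6 gives
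$$
n^{-\eta}D^2\min(1,r^{1/2}/\|\Delta\|_1)+k\Lambda+\Lambda^{1/2}M/C\le n^\eta(KD+M)+C\Lambda I_0.\tag{A14}
$$

Suppose that $M\ge KD$. Then (A14) gives $M\le C\Lambda^{1/2}I_0$. Since $M\ge D>0$, this forces $I_0=1$ and $\sigma_n^{-1}\le C\Lambda^{1/2}$, contrary to (A13). Therefore $M<KD$, and $\|\Delta\|_1\le2KD$.

Put $V=\min(D^2,r^{1/2}D/K)$. The first term of (A14) is at least $n^{-\eta}V/2$. We also have
$$
2n^\eta KD\le n^{-\eta}V/4+4n^{3\eta}K^2.
$$
If $V=D^2$, this is the arithmetic–geometric mean inequality. Otherwise it follows from $K^2\le Cn^{-\eta_0}r^{1/2}$. Hence
$$
n^{-\eta}V/4+k\Lambda\le4n^{3\eta}(k+d)+C\Lambda I_0.\tag{A15}
$$

As $n^{3\eta}=o(\Lambda)$, (A15) shows that $k$ is bounded. If $I_0=1$, then (A13) gives $V\ge n^{\eta_0}\Lambda/C$, which contradicts (A15). Thus $I_0=0$. Inequality (A15) now gives $k=0$ and $V\le Cn^{4\eta}$, so $\|\Delta\|_1\le Cn^{2\eta}$. Since $\eta$ can be arbitrarily small, $\|\Delta\|_1\prec1$ uniformly over the level set.

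*Step 3: selection and normality.* The minimizer $\hat\theta$ belongs to this level set, so its components in $\mathcal A$ are nonzero. Suppose that $0<|\hat\theta_j|\le\tau$ for some $j\notin\mathcal A$. Moving $\hat\Delta_j$ towards zero keeps the parameter in $\Theta$ and decreases the penalty at rate $n\tau\sigma_n\ge n^{\eta_0/2}/C$. By Lemma 7, the rate of change of $\ell$ is $\prec1$. This contradicts minimality, and part 1 follows.

The penalty is constant near $\theta_0$ among vectors supported on $\mathcal A$. Comparison with the minimizer of the quadratic in Lemma 7, as in the proof of Theorem 2, gives
$$
\hat\Delta_{\mathcal A}=J_{\mathcal A}^{-1}G_{\mathcal A}+o_p(1).
$$
Part 2 follows from Lemma 5. □

*Proof of Corollary 1.* Given the errors, $\sum_iX_{i\mathcal A}\varepsilon_i$ is $N(0,\|\varepsilon\|^2\Sigma_{\mathcal A})$. Also $n^{-1}\sum_iX_{i\mathcal A}X_{i\mathcal A}^{\rm T}=\Sigma_{\mathcal A}+o_p(1)$. The variable $\varepsilon_1^2$ is attracted to a positive stable law of index $\alpha/2$ (Feller, 1971, Ch. XIII), so $\|\varepsilon\|=n^{1/\alpha+o_p(1)}$. Hence $\|\tilde\theta_{\mathcal A}-\theta_{0\mathcal A}\|=n^{1/\alpha-1+o_p(1)}$. The result follows from Theorem 3 and (3). □

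*Proof of Theorem 4.* Under $H_0$, the point $\theta_0$ satisfies the constraint, so the constrained minimizer also lies in the level set above. Changing a coordinate outside $\mathcal A$ preserves the constraint. By Step 3, the constrained minimizer is therefore supported on $\mathcal A$ as well.

Lemma 7 reduces both minimizations, up to $o_p(1)$, to those of $-G_{\mathcal A}^{\rm T}x+x^{\rm T}J_{\mathcal A}x/2$, with and without the constraint $Lx=0$. Thus
$$
T(\psi)=(LJ_{\mathcal A}^{-1}G_{\mathcal A})^{\rm T}(LJ_{\mathcal A}^{-1}L^{\rm T})^{-1}(LJ_{\mathcal A}^{-1}G_{\mathcal A})+o_p(1).
$$
By Lemma 5, $J_{\mathcal A}$ may be replaced by the nonrandom matrix $\bar J=(s_\alpha^2/c_\alpha)\Sigma_{\mathcal A}$, and $\bar J^{-1/2}G_{\mathcal A}\to N(0,c_\alpha I_d)$ in distribution. The quadratic form is the squared length of a rank $q$ projection of this vector, so $T(\psi)\to c_\alpha\chi_q^2$ in distribution.

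Finally, Lemma 7 gives $\ell(\hat\theta)=\ell(\theta_0)+O_p(1)$, and $\hat d=d$ with probability tending to one. By Lemma 2, $\hat c\to c_\alpha$ in probability. □
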